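\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cor}{corr}

\title{On the number of internal equilibria in multi-strategy random evolutionary games with correlated payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric $d$-player $n$-strategy random games in which the payoffs of a strategy in different groups have a common correlation $r$. For Gaussian payoffs and every $n$, we give a formula for the expected number of internal equilibria and prove that it is strictly decreasing in $r$. For fixed $n$ and $0<r<1$, this number grows like $d^{1/4}$ if $n=2$, grows like $(\ln d)^2$ if $n=3$, and has a finite positive limit if $n\ge4$, with explicit constants. The case $n=2$ proves, with a corrected constant, a formula derived formally by Duong, Tran and Han. The same three regimes occur whenever the payoff differences are the sum of a common random vector, with a bounded continuous density positive at the origin, and centred i.i.d.\ noise with finite non-singular covariance. In these models the number of equilibria itself converges in distribution, without normalisation. For two strategies and stationary Gaussian payoff differences, we also find the asymptotic mean under exponentially and algebraically decaying correlations.
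\end{abstract}

\section{Introduction}
\subsection{Motivation}
Evolutionary game theory, which goes back to Maynard Smith and Price \cite{SP73}, describes competition between strategies whose fitness is earned in a game. An internal equilibrium is a population state in which all strategies are present and equally fit. The number of such states is a measure of the diversity that a system can sustain. When payoffs are unknown or change quickly, it is natural to draw them at random \cite{GT10,HTG12} and to ask: \textbf{how many internal equilibria does a game with $d$ players and $n$ strategies have?}

Throughout, $n,d\ge2$, $m=n-1$ and $D=d-1$. Let $\Delta=\{x\in(0,1)^n:\sum x_i=1\}$, and let $\mathcal K_D=\{k\in\mathbb N_0^n:\sum k_i=D\}$ be the set of compositions of a group of co-players. As recalled in Section \ref{sec:rep}, the internal equilibria are the solutions $x\in\Delta$ of
\begin{equation}\label{eq:g}
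g(x):=\sum_{k\in\mathcal K_D}\beta_kP_k(x)=0,\qquad P_k(x)=\frac{D!}{k_1!\cdots k_n!}\,x_1^{k_1}\cdots x_n^{k_n},
\end{equation}
where $\beta_k\in\R^m$ is a vector of payoff differences. We denote their number by $N_d$.

For independent Gaussian coefficients, Duong and Han \cite{DH16a,DH16b} obtained integral formulas and bounds for $\E N_d$. Can, Duong and Pham \cite{CDP22} then proved that $\E N_d\sim\sqrt{d/2}$ when $n=2$. The distribution of $N_d$ for $n=2$ and fixed $d$ is studied in \cite{DTH19b}, and asymmetric games are treated in \cite{DH23}.

Independence is a strong assumption, since a strategy that does well in one group tends to do well in others. Duong, Tran and Han \cite{DTH19a} therefore considered two-strategy Gaussian games with $\cor(\beta_k,\beta_l)=r$ for $k\ne l$. Their main theorem gives an integral formula for $\E N_d$ and shows that it decreases in $r$. It also predicts, by a formal computation, growth of order $d^{1/4}$ for $0<r<1$. This is a much stronger effect than for Kac polynomials, where by a result of Sambandham a constant correlation only halves the mean number of real zeros (see \cite{Mat12}). Decaying correlations and non-Gaussian payoffs were left as open problems in \cite{DTH19a}. We know of no published proof of the $d^{1/4}$ law, and of no treatment of this model with $r>0$ and $n\ge3$.

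Here we extend the formula, the monotonicity and the asymptotics for $0<r<1$ to any number of strategies, with complete proofs. We also address both open problems.

\subsection{Summary of main results}
We consider two models, whose parameters do not depend on $d$. Lemma \ref{lem:models} derives them from assumptions on the payoffs.
\begin{itemize}
\item[(G)] The $\beta_k$ are centred and jointly Gaussian, with $\cov(\beta_k,\beta_k)=\Lambda$ and $\cov(\beta_k,\beta_l)=r\Lambda$ for $k\neq l$. Here $\Lambda$ is positive definite and $0\le r\le1$. We write $E_n(r,d)=\E N_d$.
\item[(U)] $\beta_k=Z+\xi_k$. The $\xi_k$ are independent copies of a centred random vector $\xi$ with finite non-singular covariance matrix. The vector $Z$ is independent of them and has a bounded continuous density $\varphi$ with $\varphi(0)>0$. We write $\kappa=\varphi(0)\sqrt{\det\cov(\xi)}$.
\end{itemize}

\begin{theorem}[Gaussian games with any number of strategies]\label{thm:G}
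Assume (G).
\begin{enumerate}[1)]
\item (Formula) $E_n(r,d)=\int_\Delta f(x;r,d)\,dx_1\cdots dx_m$, with $f$ given in \eqref{eq:f}.
\item (Strict monotonicity) For every $x\in\Delta$, the function $r\mapsto f(x;r,d)$ is strictly decreasing on $[0,1]$. Hence so is $r\mapsto E_n(r,d)$.
\item (Asymptotic behaviour) For fixed $n$ and $0<r<1$, as $d\to\infty$,
\[
E_n(r,d)=\begin{cases}
\dfrac{\Gamma(1/4)^2}{2\pi^{7/4}}\sqrt{\dfrac{1-r}{r}}\;d^{1/4}+O(1)&\text{if }n=2,\\[3mm]
\dfrac{3}{16\pi^2}\,\dfrac{1-r}{r}\,(\ln d)^2+O(\ln d)&\text{if }n=3,\\[3mm]
L_n(r)+o(1)&\text{if }n\ge4,
\end{cases}
\]
where $L_n(r)\in(0,\infty)$ is given in \eqref{eq:L}.
\end{enumerate}
\end{theorem}

For $n=2$ the constant is twice the one stated in the arXiv version of \cite[Theorem 1.1]{DTH19a}. The last step of the formal computation there omits the factor $2$ in front of the integral over $(0,1)$.

\begin{theorem}[Universality and limit law]\label{thm:U}
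Assume (U), fix $n$, and let $N_\infty$ be the random variable defined in \eqref{eq:Ninf}.
\begin{enumerate}[1)]
\item (Mean) As $d\to\infty$,
\[
\E N_d\sim\frac{\kappa\,\Gamma(1/4)^2}{\sqrt2\,\pi^{5/4}}\,d^{1/4}\quad\text{if }n=2,\qquad
\E N_d\sim\frac{3\kappa}{8\pi}(\ln d)^2\quad\text{if }n=3,
\]
and $\E N_d\to\E N_\infty\in(0,\infty)$ if $n\ge4$.
\item (Distribution) For every $n\ge2$, $N_\infty$ is almost surely finite and $N_d\to N_\infty$ in distribution. If $n\le3$ then $\E N_\infty=\infty$.
\end{enumerate}
\end{theorem}

Thus the growth of the mean for $n\le3$ is due to rare games, and a typical game has a bounded number of equilibria. The noise $\xi$ may be discrete. For $n=2$ its variance must be finite for the $d^{1/4}$ law to hold (Remark \ref{rem:sharp}).

Our last result covers the two correlation structures proposed in \cite[Section 5]{DTH19a}. For $n=2$ we index $\beta_k$ by $k_1\in\{0,\dots,D\}$.

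\begin{theorem}[Decaying correlations]\label{thm:S}
Let $n=2$, and let $(\beta_k)$ be a stationary sequence of jointly Gaussian standard variables with spectral measure $\sigma$. If $t\mapsto\sigma([-t,t])$ is regularly varying at $0$ with index $\gamma>0$, then $\E N_d\sim\sqrt{\gamma d/2}$. In particular,
\[
\E N_d\sim\begin{cases}\sqrt{d/2}&\text{if }\cor(\beta_i,\beta_j)=\rho^{|i-j|},\ 0<\rho<1,\\
\sqrt{\min(\alpha,1)\,d/2}&\text{if }\cor(\beta_i,\beta_j)=(1+|i-j|)^{-\alpha},\ \alpha>0.\end{cases}
\]
\end{theorem}

\subsection{Methodology of the present work}
As in \cite{DH16a,DTH19a}, the exact formula comes from the theorem of Edelman and Kostlan \cite{EK95}. The monotonicity proof in \cite{DTH19a} uses Legendre polynomials and is specific to $n=2$. We replace it by a sharp inequality for squared multinomial weights (Proposition \ref{prop:Q}), proved by an argument of Cram\'er--Rao type.

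For the asymptotics we regard $-Z$ as a random level of the noise and apply the area formula. Averaging over the level is a standard first step towards Kac--Rice formulas \cite[Chapter 6]{AW09}. Here the model itself performs the average, so the noise needs no density. The weights $P_k$ are estimated through Parseval's identity, a device used for squared Bernstein polynomials in \cite{GI14}. See \cite{Oui21} for related estimates in the interior of the simplex.

\subsection{Organisation of the paper}
Section \ref{sec:rep} derives the models. Section \ref{sec:exp} proves the first two parts of Theorem \ref{thm:G}. Section \ref{sec:asym} proves its third part and Theorem \ref{thm:U}, and Section \ref{sec:decay} proves Theorem \ref{thm:S}. Section \ref{sec:conc} lists open questions. Three technical proofs are deferred to Appendix \ref{sec:app}.

\section{Replicator dynamics}\label{sec:rep}
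Consider an infinite population in which strategy $i$ has frequency $x_i$ and groups of $d$ individuals are formed at random. An $i$-strategist whose co-players have composition $k\in\mathcal K_D$ receives the payoff $a_{i,k}$. Its fitness is $\pi_i(x)=\sum_ka_{i,k}P_k(x)$, and the replicator equation \cite{GT10} is
\[
\dot x_i=x_i\Big(\pi_i(x)-\sum_jx_j\pi_j(x)\Big).
\]
A point of $\Delta$ is an equilibrium exactly when $\pi_1=\dots=\pi_n$. This is \eqref{eq:g} with $\beta_k=(a_{i,k}-a_{n,k})_{i\le m}$.

\begin{lemma}\label{lem:models}
\begin{enumerate}[(a)]
\item Suppose that the $n$ arrays $(a_{i,k})_k$ are independent, centred and Gaussian, with common variance $v>0$ and correlation $r$ within each array. Then (G) holds.
\item Suppose that $a_{i,k}=U_i+\eta_{i,k}$, with all these variables independent. Let the $U_i$ have a common bounded continuous density $p$, and the $\eta_{i,k}$ a common law with variance $v\in(0,\infty)$. Then (U) holds with $\kappa=\sqrt n\,v^{m/2}\int p^n$.
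\item For $0<r<1$, model (G) is in law a case of (U), with $\kappa=\big(\frac{1-r}{2\pi r}\big)^{m/2}$.
\item Without loss of generality, $\Lambda=I$ in (G), and $\cov(\xi)=I$ in (U).
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we have $\Lambda=v(I+\one\one^T)$, whose determinant is $nv^m$. In (b) the same matrix is $\cov(\xi)$, and $Z=(U_i-U_n)_{i\le m}$ has the bounded continuous density $\int p(t)\prod_{i\le m}p(t+z_i)\,dt$. For (c), take $Z\sim\mathcal N(0,r\Lambda)$ and $\xi\sim\mathcal N(0,(1-r)\Lambda)$. For (d), multiplying all $\beta_k$ by one invertible matrix changes neither the solutions of \eqref{eq:g} nor $\kappa$.
\end{proof}

\section{The expected number of internal equilibria $E_n(r,d)$}\label{sec:exp}
\subsection{Computation of $E_n(r,d)$}
Fix $x\in\Delta$ and put $V=\sum_kP_k(x)^2$. Let $K$ be a random element of $\mathcal K_D$ with $\PP(K=k)=P_k(x)^2/V$, and let $G$ be the covariance matrix of $(K_1,\dots,K_m)$. It is positive definite because $K$ has full support. Define
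\[
\delta_i=\E K_i-Dx_i\ \ (1\le i\le n),\qquad\delta=(\delta_1,\dots,\delta_m)^T,\qquad Q=\delta^TG^{-1}\delta,\qquad u=\frac{(1-r)V}{r+(1-r)V}.
\]
Of these quantities, only $u$ depends on $r$.

\begin{lemma}\label{lem:f}
Under (G), the expected number of equilibria in a Borel subset of $\Delta$ is the integral over that set of
\begin{equation}\label{eq:f}
f(x;r,d)=\frac{\Gamma(n/2)}{\pi^{n/2}}\,\frac{\sqrt{u^m\,\big(1+(1-u)Q\big)\det G}}{x_1\cdots x_n}.
\end{equation}
\end{lemma}
\begin{proof}
If $r=1$, then $g$ is almost surely a non-zero constant and $u=0$. Let $r<1$ and $\Lambda=I$, and use the coordinates $\theta_i=\ln(x_i/x_n)$, $i\le m$. The $m$ components of $g$ are i.i.d.\ centred Gaussian combinations of the $P_k$, with covariance kernel
\[
\mathcal C(\theta,\theta')=r+(1-r)\sum_kP_k(\theta)P_k(\theta').
\]
By \cite[Theorem 7.1]{EK95}, the zeros of such a system have density
\begin{equation}\label{eq:EK}
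\pi^{-n/2}\,\Gamma(n/2)\,\Big(\det\big[\partial_{\theta_i}\partial_{\theta'_j}\ln\mathcal C\big]_{\theta'=\theta}\Big)^{1/2}.
\end{equation}
Since $\partial_{\theta_i}P_k=(k_i-Dx_i)P_k$, on the diagonal we have $\partial_{\theta_i}\mathcal C/\mathcal C=u\delta_i$ and $\partial_{\theta_i}\partial_{\theta_j'}\mathcal C/\mathcal C=u(G_{ij}+\delta_i\delta_j)$. The matrix in \eqref{eq:EK} is therefore $uG+u(1-u)\delta\delta^T$, with determinant $u^m(1+(1-u)Q)\det G$. Finally, $d\theta=dx_1\cdots dx_m/(x_1\cdots x_n)$.
\end{proof}

\subsection{Monotonicity of $r\mapsto E_n(r,d)$}
The factors $u^m$ and $1+(1-u)Q$ move in opposite directions. The following inequality, proved in Appendix \ref{app:Q}, shows that the first one dominates.

\begin{proposition}\label{prop:Q}
For all $n,d\ge2$ and $x\in\Delta$, we have $Q<m$.
\end{proposition}

The bound is sharp: for $d=2$ one finds $Q=n\sum_ix_i^2-1$, which tends to $m$ at the vertices of $\Delta$.

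\begin{proof}[Proof of Theorem \ref{thm:G}, parts 1 and 2]
Part 1 is Lemma \ref{lem:f}. As $r$ increases from $0$ to $1$, $u$ decreases strictly from $1$ to $0$. For $0<u\le1$, Proposition \ref{prop:Q} gives
\[
\frac{d}{du}\Big[u^m\big(1+(1-u)Q\big)\Big]=u^{m-1}\big[m-uQ+m(1-u)Q\big]>0.\qedhere
\]
\end{proof}

\section{Asymptotic behaviour and universality}\label{sec:asym}
In this section we assume (U) with $\cov(\xi)=I$, so that $\kappa=\varphi(0)$, and we take $D\ge2$. Positive constants $c,C$ may depend on $n$ and on the laws of $Z$ and $\xi$, but not on $D$ or $x$.

\subsection{The density of equilibria}
Let $\Delta_j\subset\Delta$ be the region where $x_j$ is strictly the largest coordinate. On $\Delta_n$ we use the coordinates $s_i=Dx_i$, $i\le m$. They range over an open set $S_D$ with
\begin{equation}\label{eq:SD}
(0,D/n)^m\subset S_D\subset(0,D/2)^m,
\end{equation}
on which $x_n>1/n$. We identify $k$ with $(k_1,\dots,k_m)$, set $P_k=0$ for indices outside $\mathcal K_D$, and take all derivatives in $s$. Put
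\[
H=\prod_{i\le m}(1+s_i),\qquad M=x_ns_1\cdots s_m,\qquad s_*=\min_{i\le m}s_i,
\]
\[
B=\sum_k\xi_kP_k,\qquad J=\det\nabla B,\qquad A_{ij}=\sum_k\partial_iP_k\,\partial_jP_k .
\]
Since $\sum_kP_k=1$, we have $g=Z+B$. For a $C^1$ map $B$, a Borel set $U$ and a Borel function $h\ge0$, the area formula \cite[3.2.5]{Fed69} states that
\begin{equation}\label{eq:area}
\int_{\R^m}h(z)\,\#\{s\in U:z+B(s)=0\}\,dz=\int_Uh(-B(s))\,|J(s)|\,ds.
\end{equation}
Take $h=\varphi$ and average over the $\xi_k$. This shows that a fixed null set almost surely contains no equilibrium. The regions $\Delta_j$ contribute equally, because the $\xi_k$ are i.i.d. Hence
\begin{equation}\label{eq:EN}
\E N_d=n\int_{S_D}F_D(s)\,ds,\qquad F_D(s):=\E\big[\varphi(-B(s))\,|J(s)|\big].
\end{equation}

Let $R=(\one_{i=j}-\sqrt{x_ix_j})_{i,j\le m}$. Its eigenvalues lie in $[1/n,1]$, and $\det R=x_n$. The next lemma is proved in Appendix \ref{app:weights}.

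\begin{lemma}\label{lem:weights}
For $s\in S_D$,
\begin{equation}\label{eq:wb}
V\le\max_kP_k\le\frac{C}{\sqrt H},\qquad\max_k|\partial_iP_k|\le\frac{C}{\sqrt{H(1+s_i)}},\qquad A_{ii}\le\frac{C}{\sqrt H\,(1+s_i)}.
\end{equation}
If $s_*\ge1$, then
\begin{equation}\label{eq:wa}
\sqrt{Ms_is_j}\;A_{ij}=\tfrac12(4\pi)^{-m/2}(R^{-1})_{ij}+O(1/s_*).
\end{equation}
\end{lemma}

Let $\mathcal G$ be an $m\times m$ matrix of independent standard normal variables, and put
\[
b_m=2^{-m/2}(4\pi)^{-m^2/4}\,\E|\det\mathcal G|.
\]
Since $\E|\det\mathcal G|$ equals $\sqrt{2/\pi}$ for $m=1$ and $1$ for $m=2$, we have $b_1=2^{-1/2}\pi^{-3/4}$ and $b_2=1/(8\pi)$.

\begin{proposition}\label{prop:F}
For $s\in S_D$,
\begin{equation}\label{eq:Fb}
F_D(s)\le C(\E J^2)^{1/2}\le CH^{-(m+2)/4}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Fa}
F_D(s)=\kappa\,b_m\,M^{-(m+2)/4}\big(1+\epsilon_D(s)\big),
\end{equation}
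where $\epsilon_D(s)\to0$ as $s_*\to\infty$, uniformly in $D$ and $s\in S_D$. In the Gaussian case of Lemma \ref{lem:models}(c), $|\epsilon_D(s)|\le Cs_*^{-1/2}$ for $s_*\ge1$.
\end{proposition}
\begin{proof}
We have $\nabla B=\sum_k\xi_k(\nabla P_k)^T$. By the Cauchy--Binet formula,
\[
J=\sum_{\mathcal I}\det(\xi_k)_{k\in\mathcal I}\,\det(\nabla P_k)_{k\in\mathcal I},
\]
where $\mathcal I$ runs over the sets of $m$ indices. Each $\det(\xi_k)_{k\in\mathcal I}$ is linear in each of its independent centred columns. These determinants are thus pairwise orthogonal in $L^2$, and each has second moment $m!$. A second use of Cauchy--Binet gives
\begin{equation}\label{eq:J2}
\E J^2=m!\,\det A.
\end{equation}
Now \eqref{eq:Fb} follows from \eqref{eq:wb}, Hadamard's inequality $\det A\le\prod_iA_{ii}$ and the boundedness of $\varphi$.

Taking determinants in \eqref{eq:wa} gives, for $s_*\ge1$,
\begin{equation}\label{eq:detA}
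\sqrt{\det A}=2^{-m/2}(4\pi)^{-m^2/4}M^{-(m+2)/4}\big(1+O(1/s_*)\big).
\end{equation}
Consider any sequence of pairs $(D,s)$ with $s_*\to\infty$, and put $w_k=A^{-1/2}\nabla P_k$. Then $\sum_kw_kw_k^T=I$. By \eqref{eq:wa} and \eqref{eq:wb}, for large $s_*$,
\[
|w_k|^2\le C\sqrt M\sum_is_i(\partial_iP_k)^2\le CH^{-1/2}\to0
\]
uniformly in $k$. By Lindeberg's theorem, $(\nabla B)A^{-1/2}=\sum_k\xi_kw_k^T$ converges in law to $\mathcal G$. Also $\E|B|^2=mV\to0$. Hence $\varphi(-B)|J|/\sqrt{\det A}$ converges in law to $\kappa|\det\mathcal G|$. It is bounded in $L^2$ by \eqref{eq:J2}, so its mean converges too. With \eqref{eq:detA}, this proves \eqref{eq:Fa}.

In the Gaussian case $\E|J|=\sqrt{\det A}\;\E|\det\mathcal G|$ exactly, and $|\varphi(z)-\kappa|\le C|z|^2$. Therefore
\[
\big|F_D-\kappa\,\E|J|\big|\le C(\E|B|^4)^{1/2}(\E J^2)^{1/2}\le CV\sqrt{\det A}\le Cs_*^{-1/2}\sqrt{\det A}.\qedhere
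\]
\end{proof}

\subsection{The limit near the pure states}
For $k\in\mathbb N_0^m$, let $p_k(s)=\prod_{i\le m}e^{-s_i}s_i^{k_i}/k_i!$. Take independent copies $\xi^{(j)}_k$ of $\xi$, for $1\le j\le n$ and $k\in\mathbb N_0^m$, independent of $Z$. Define
\begin{equation}\label{eq:Ninf}
B^{(j)}_\infty(s)=\sum_{k}\xi_k^{(j)}p_k(s),\qquad N_\infty=\sum_{j=1}^n\#\big\{s\in(0,\infty)^m:Z+B_\infty^{(j)}(s)=0\big\}.
\end{equation}
Since $\E|\xi|<\infty$, these series almost surely define entire functions.

We couple the finite games to them as follows. If $k\in\mathcal K_D$ has a coordinate $k_j>D/2$, which is then unique, set $\xi_k=\xi^{(j)}_{\hat k}$, where $\hat k$ is $k$ with $k_j$ deleted. For all other $k$ use further independent copies of $\xi$. Let $B_D^{(j)}$ denote $B$ in the coordinates $s=(Dx_i)_{i\ne j}$.

\begin{lemma}\label{lem:poisson}
For every $L>0$ and every $j$, $\E\|B_D^{(j)}-B_\infty^{(j)}\|_{C^1([0,L]^m)}\to0$ as $D\to\infty$.
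\end{lemma}
\begin{proof}
By symmetry take $j=n$. Let $D>nL$ and write $|k|=k_1+\dots+k_m$. On $[0,L]^m$, the function
\[
P_k(s)=\frac{D!}{(D-|k|)!\,D^{|k|}}\Big(1-\frac{s_1+\dots+s_m}{D}\Big)^{D-|k|}\prod_{i\le m}\frac{s_i^{k_i}}{k_i!}
\]
is at most $\prod_iL^{k_i}/k_i!$ and converges uniformly to $p_k$. The same holds for the weights $P'_k$ of degree $D-1$ at the same point $x$. Moreover $\partial_iP_k=P'_{k-e_i}-P'_k$ and $\partial_ip_k=p_{k-e_i}-p_k$. Thus $P_k\to p_k$ in $C^1$, and $\|P_k\|_{C^1}\le\omega_k$ for a summable sequence $(\omega_k)$ independent of $D$. The expectation in the lemma is at most
\[
\E|\xi|\,\Big(\sum_k\|P_k-p_k\|_{C^1}+2\sum_{|k|\ge D/2}\omega_k\Big),
\]
which tends to $0$ by dominated convergence.
\end{proof}

Lemma \ref{lem:poisson} and the $L^2$ bound in \eqref{eq:Fb} show that, for every $s\in(0,\infty)^m$,
\[
F_D(s)\to F_\infty(s):=\E\big[\varphi(-B^{(n)}_\infty(s))\,|\det\nabla B^{(n)}_\infty(s)|\big].
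\]
By \eqref{eq:area}, $\E N_\infty=n\int F_\infty$. By Proposition \ref{prop:F}, $F_\infty\le CH^{-(m+2)/4}$ everywhere, and $F_\infty\ge cH^{-(m+2)/4}$ when $s_*$ is large. Consequently
\begin{equation}\label{eq:finite}
\E N_\infty>0,\qquad\text{and}\qquad\E N_\infty<\infty\iff\frac{m+2}{4}>1\iff n\ge4.
\end{equation}

\subsection{Asymptotic behaviour of the mean}
\begin{proof}[Proof of Theorem \ref{thm:U}, part 1, and Theorem \ref{thm:G}, part 3]
We evaluate \eqref{eq:EN}. The Gaussian constants follow by inserting the value of $\kappa$ from Lemma \ref{lem:models}(c). Fix $L\ge1$.

\emph{Case $n=2$.} By \eqref{eq:Fb}, the range $s<L$ contributes $O_L(1)$. On the remaining range,
\[
2\int_L^{D/2}M^{-3/4}\,ds=D^{1/4}\int_0^1\frac{dx}{(x(1-x))^{3/4}}+O_L(1)=\frac{\Gamma(1/4)^2}{\sqrt\pi}D^{1/4}+O_L(1).
\]
Use \eqref{eq:Fa}, and let $D\to\infty$ and then $L\to\infty$. This gives $\E N_d\sim\kappa b_1\Gamma(1/4)^2\pi^{-1/2}d^{1/4}$, as claimed. In the Gaussian case take $L=1$. The error caused by $\epsilon_D$ is then at most $C\int_1^\infty s^{-5/4}ds=O(1)$.

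\emph{Case $n=3$.} By \eqref{eq:Fb}, the range $s_*<L$ contributes $O_L(\ln D)$. Since $1/x_3=1+O((s_1+s_2)/D)$, the inclusions \eqref{eq:SD} give
\[
\int_{S_D\cap\{s_*\ge L\}}\frac{ds}{x_3s_1s_2}=(\ln D)^2+O_L(\ln D).
\]
As before, $\E N_d\sim3\kappa b_2(\ln d)^2$. In the Gaussian case, with $L=1$, the error caused by $\epsilon_D$ is at most
\[
C\int_{[1,D]^2}\frac{s_1^{-1/2}+s_2^{-1/2}}{s_1s_2}\,ds=O(\ln D).
\]

\emph{Case $n\ge4$.} The bound \eqref{eq:Fb} is integrable on $(0,\infty)^m$. By dominated convergence $\E N_d\to n\int F_\infty=\E N_\infty$, which is positive and finite by \eqref{eq:finite}.

It remains to identify this limit under (G). For each $D$, the functions $F_D$ and $D^{-m}f$ are densities of the same measure, so they agree almost everywhere. Let $I_0,I_1$ be the modified Bessel functions, and put $q_i=I_1(2s_i)/I_0(2s_i)$. Fix $s$. By the bounds in the proof of Lemma \ref{lem:poisson}, $(K_1,\dots,K_m)$ converges, with all moments, to a vector of independent variables with laws $j\mapsto s_i^{2j}/(j!^2I_0(2s_i))$. These have means $s_iq_i$ and second moments $s_i^2$. Hence
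\[
V\to V_\infty:=\prod_ie^{-2s_i}I_0(2s_i),\qquad\det G\to\prod_is_i^2(1-q_i^2),\qquad Q\to\sum_i\frac{1-q_i}{1+q_i}.
\]
With $u_\infty=(1-r)V_\infty/(r+(1-r)V_\infty)$, formula \eqref{eq:f} yields
\begin{equation}\label{eq:L}
L_n(r)=\frac{n\,\Gamma(n/2)}{\pi^{n/2}}\int_{(0,\infty)^m}\Big[u_\infty^m\Big(1+(1-u_\infty)\sum_{i=1}^m\frac{1-q_i}{1+q_i}\Big)\prod_{i=1}^m(1-q_i^2)\Big]^{1/2}ds.
\end{equation}
This completes the proof.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $n=2$ and keep the assumptions on $Z$, but suppose that $\E\xi=0$ and $\E\xi^2=\infty$. Then $\E N_d/d^{1/4}\to\infty$.

To see this, note that \eqref{eq:EN} still holds. Fix $x_1\in(0,1/2)$ and let $s=Dx_1$. Since $\max_kP_k\to0$, truncation shows that $B\to0$ in $L^1$. The characteristic function $\chi$ of $\xi$ satisfies $(1-|\chi(t)|^2)/t^2\to\infty$ as $t\to0$, by Fatou's lemma. As $\sum w_k^2=1$ and $\max|w_k|\to0$, we get $\prod_k|\chi(tw_k)|\to0$ for every $t\ne0$. Hence $|J|/\sqrt A\to\infty$ in probability, and $D^{3/4}F_D(Dx_1)\to\infty$ by \eqref{eq:detA}. Fatou's lemma in $x_1$ gives the claim.
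\end{remark}

\subsection{Convergence in distribution}
The following lemma shows that equilibria far from the vertices are unlikely unless $Z$ is small. It is proved in Appendix \ref{app:tail}.

\begin{lemma}\label{lem:tail}
For every $\varepsilon>0$ there is an integrable function $\Psi_\varepsilon$ on $(0,\infty)^m$ such that, for all $D\geq2$ and $s\in S_D$,
\[
\E\big[\varphi(-B(s))\,|J(s)|\,\one_{|B(s)|>\varepsilon}\big]\le\Psi_\varepsilon(s).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:U}, part 2]
By Lemma \ref{lem:poisson} and Fatou's lemma, the bound of Lemma \ref{lem:tail} also holds for each $B_\infty^{(j)}$. Applying \eqref{eq:area} with $h(z)=\varphi(z)\one_{|z|>\varepsilon}$ gives $\E[N_\infty\one_{|Z|>\varepsilon}]\le n\int\Psi_\varepsilon<\infty$. Since $Z\ne0$ almost surely, $N_\infty$ is almost surely finite.

Fix $L$ and let $D>nL$. Let $N_d^L$ and $N_\infty^L$ count only the zeros with $s\in(0,L)^m$, summed over the $n$ vertices. The same application of \eqref{eq:area} gives
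\begin{equation}\label{eq:far}
\PP(N_d\ne N_d^L)+\PP(N_\infty\ne N_\infty^L)\le2\,\PP(|Z|\le\varepsilon)+2n\int_{(0,\infty)^m\setminus(0,L)^m}\Psi_\varepsilon.
\end{equation}

Next, condition on $B_\infty^{(j)}$ and apply \eqref{eq:area} to the union of its critical set and the boundary of $[0,L]^m$. The right-hand side vanishes. So, almost surely, $Z+B_\infty^{(j)}$ has no zero on the boundary of the cube and only non-degenerate zeros inside it. By the inverse function theorem and compactness, the number of these zeros is unchanged by sufficiently small $C^1$ perturbations. Lemma \ref{lem:poisson} therefore gives $\PP(N_d^L\ne N_\infty^L)\to0$.

Combine this with \eqref{eq:far}, and let $d\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. We obtain $\PP(N_d\ne N_\infty)\to0$ in our coupling. The statement on $\E N_\infty$ is \eqref{eq:finite}.
\end{proof}

\section{Decaying correlations}\label{sec:decay}
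\begin{proof}[Proof of Theorem \ref{thm:S}]
Write $x=x_1$ and $p=2x(1-x)\le1/2$. For $j=0,1$ let
\[
h_j=\sum_{k=0}^{D-1}\beta_{k+j}\binom{D-1}{k}x^k(1-x)^{D-1-k},\qquad W_j=\int y^j(1-py)^{D-1}\,d\sigma(t),\quad\text{where }y=1-\cos t.
\]
Then $g=(1-x)h_0+xh_1$ and $g'=D(h_1-h_0)$. Since $|1-x+xe^{\mathrm it}|^2=1-py$, we have $\var h_0=\var h_1=W_0$ and $\cov(h_0,h_1)=W_0-W_1$. For $m=1$, formula \eqref{eq:EK} says that the zeros have density $\sqrt{\var g\,\var g'-\cov(g,g')^2}/(\pi\var g)$. With $z=W_1/W_0$, this gives
\begin{equation}\label{eq:stat}
\E N_d=\frac D\pi\int_0^1\frac{\sqrt{z(2-z)}}{1-pz}\,dx.
\end{equation}
Because $(1-py)^{D-1}$ is non-increasing in $y$, we have $z\le\int y\,d\sigma<2$. So $1-pz$ is bounded away from zero.

Put $T=(D-1)p$. We claim that $Tz\to\gamma/2$ along any sequence of pairs $(D,x)$ with $T\to\infty$. The argument is that of Karamata's Abelian theorem \cite[Section 1.7]{BGT87}. The function $U(v)=\sigma\{y\le v\}$ is regularly varying at $0$ with index $\gamma/2$. Thus $U_T(v):=U(v/T)/U(1/T)\to v^{\gamma/2}$. Also $U(2v)\le CU(v)$ for all $v>0$, so $U_T(v)\le C(1+v)^C$. The function $(1-v/(D-1))_+^{D-1}$ is at most $e^{-v}$ and converges to it locally uniformly. Hence
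\[
\frac{T^jW_j}{U(1/T)}=\int_0^\infty v^j\Big(1-\frac v{D-1}\Big)_+^{D-1}dU_T(v)\to\frac\gamma2\,\Gamma\Big(j+\frac\gamma2\Big),
\]
which proves the claim.

As $z\le2$, it follows that $z\le C/T$ for all $D\ge2$ and all $x$. Dominated convergence in \eqref{eq:stat} now gives
\[
\frac{\E N_d}{\sqrt D}\to\frac1\pi\int_0^1\sqrt{\frac{\gamma}{2x(1-x)}}\,dx=\sqrt{\frac\gamma2}.
\]

In the two examples, $\rho_k=\cor(\beta_0,\beta_k)$ tends to $0$. So $\sigma$ has no atoms, and Fourier inversion gives
\[
\sigma([-t,t])=\frac t\pi+\frac2\pi\sum_{k\ge1}\rho_k\frac{\sin kt}{k}.
\]
If $\rho_k=\rho^k$, or if $\rho_k=(1+k)^{-\alpha}$ with $\alpha>1$, this is asymptotic to $t(1+2\sum_{k\ge1}\rho_k)/\pi$ as $t\to0$. If $\alpha=1$, splitting the sum at $k=1/t$ shows that it is asymptotic to $\frac2\pi t\ln(1/t)$. In these cases $\gamma=1$. If $\alpha<1$, a Riemann sum approximation shows that it is asymptotic to $\frac2\pi t^\alpha\int_0^\infty v^{-1-\alpha}\sin v\,dv$. The integral is absolutely convergent and positive, so $\gamma=\alpha$.
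\end{proof}

\section{Conclusion}\label{sec:conc}
In model (G), correlation lowers the expected number of internal equilibria for any number of strategies. In large groups the noise averages out away from the pure states, and the common component $Z$ then decides which strategy is fittest. By \eqref{eq:far}, under (U) all internal equilibria of a typical game lie within distance $O(1/d)$ of a pure state. Games with small $Z$ make the mean diverge for two or three strategies, but not for four or more. In contrast, the two families of decaying correlations in Theorem \ref{thm:S} preserve the order $\sqrt d$. Some questions remain.

\textit{Stability.} We have counted all internal equilibria. The number of stable ones in correlated games with $n\ge3$ is not determined here.

\textit{The limit law.} It would be interesting to find the tail of $N_\infty$, and the probability that it vanishes.

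\section{Appendix: detailed proofs and computations}\label{sec:app}
\subsection{Proof of Proposition \ref{prop:Q}}\label{app:Q}
In this subsection indices run from $1$ to $n$. Let $P'_k,V',K'$ be the analogues of $P_k,V,K$ for degree $D-1$ at the same point $x$, with $K'=0$ if $D=1$. Put
\[
\mu_i=\E K_i,\qquad\mu'_i=\E K'_i,\qquad w=D\sqrt{V'/V},\qquad\nu_i=wx_i.
\]
From $k_iP_k=Dx_iP'_{k-e_i}$ we obtain, for every function $\Phi$,
\begin{equation}\label{eq:shift}
\E\big[K_i^2\,\Phi(K)\big]=\nu_i^2\,\E\,\Phi(K'+e_i).
\end{equation}
In particular $\E K_i^2=\nu_i^2$, so $c_i:=\mu_i/\nu_i\in(0,1]$. Let $\bar c=\sum_ix_ic_i=D/w$. Then $\delta_i=\nu_i(c_i-\bar c)$.

\begin{lemma}\label{lem:a}
$Q\le\sum_i(1+2\mu'_i)(c_i-\bar c)^2$.
\end{lemma}
\begin{proof}
Let $\zeta=\sum_i\delta_iK_i^2/\nu_i^2$. Since $\sum_i\delta_i=0$, identity \eqref{eq:shift} gives
\[
\E[\zeta\,\Phi(K)]=\sum_i\delta_i\,\E\big[\Phi(K'+e_i)-\Phi(K')\big].
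\]
Taking $\Phi=1$, $k_j$ and $k_j^2$, we find $\E\zeta=0$, $\E[\zeta K_j]=\delta_j$ and $\E[\zeta K_j^2]=\delta_j(1+2\mu_j')$. Hence $\E\zeta^2=\sum_j\delta_j^2(1+2\mu'_j)/\nu_j^2$, which is the right-hand side of the lemma. The variable $Y=\sum_{j\le m}(G^{-1}\delta)_jK_j$ satisfies $\cov(\zeta,Y)=\var Y=Q$. By the Cauchy--Schwarz inequality, $Q^2\le Q\,\E\zeta^2$.
\end{proof}

\begin{lemma}\label{lem:b}
For every $i$, we have $\mu_i'\le\nu_i$ and $\nu_i(1-c_i)\le c_i$.
\end{lemma}
\begin{proof}
For $0\le j\le D$, the probability $\PP(K_i=j)$ is proportional to $x_i^{2j}\ell_{D-j}/j!^2$, where $\ell$ is the convolution of the sequences $(x_l^{2j}/j!^2)_{j\ge0}$, $l\ne i$. Convolutions of positive log-concave sequences are log-concave \cite{Hog74}. Therefore
\[
\eta(j):=(j+1)^2\,\frac{\PP(K_i=j+1)}{\PP(K_i=j)}
\]
is non-increasing on $\{0,\dots,D\}$, with $\eta(D)=0$. So is $\eta(j)/(j+1)$. Shifting the summation index gives $\E\eta(K_i)=\nu_i^2$ and $\E[\eta(K_i)/(K_i+1)]=\mu_i$. A non-increasing function of $K_i$ has non-positive covariance with $K_i$. Using \eqref{eq:shift} and the same shift, we get
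\[
\nu_i^2\mu_i'=\E[K_i^2(K_i-1)]=\E[K_i\,\eta(K_i)]\le\mu_i\nu_i^2,
\]
\[
\nu_i^2-\mu_i=\E[K_i(K_i-1)]=\E\Big[K_i\,\frac{\eta(K_i)}{K_i+1}\Big]\le\mu_i^2.
\]
The first line gives $\mu'_i\le\mu_i\le\nu_i$. The second gives $\nu_i(1-c_i^2)\le c_i$, and $1-c_i\le1-c_i^2$.
\end{proof}

\begin{lemma}\label{lem:c}
$\bar c\ge\frac1n\sum_ic_i$.
\end{lemma}
\begin{proof}
Regard $V$ as a polynomial on $\R^n$. By Parseval's identity,
\[
V(x)=(2\pi)^{-n}\int_{[-\pi,\pi]^n}\Big|\sum_jx_je^{\mathrm it_j}\Big|^{2D}dt,
\]
so $V$ is convex and symmetric. The point $x^\circ=(1/n,\dots,1/n)$ is the average of the permutations of $x$. Thus $\nabla V(x)\cdot(x-x^\circ)\ge V(x)-V(x^\circ)\ge0$. It remains to note that $\partial V/\partial x_i=2V\mu_i/x_i=2Vwc_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
Choose $l$ with $c_l=\max_ic_i$. The function $t\mapsto\sum_i(c_i-t)^2$ is increasing for $t\ge\frac1n\sum_i c_i$. Since $\bar c\le c_l\le1$, Lemma \ref{lem:c} gives
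\[
\sum_i(c_i-\bar c)^2\le\sum_i(c_i-c_l)^2\le\sum_{i\ne l}(1-c_i)^2.
\]
The function $t\mapsto\sum_i\nu_i(c_i-t)^2$ is minimal at $\bar c$. So Lemma \ref{lem:b} gives
\[
\sum_i\mu_i'(c_i-\bar c)^2\le\sum_i\nu_i(c_i-c_l)^2\le\sum_{i\ne l}\nu_i(1-c_i)^2\le\sum_{i\ne l}c_i(1-c_i).
\]
By Lemma \ref{lem:a},
\[
Q\le\sum_{i\ne l}\big[(1-c_i)^2+2c_i(1-c_i)\big]=\sum_{i\ne l}(1-c_i^2)<m.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}
For $t\in[-\pi,\pi]^m$, let $\psi(t)=1+\sum_{j\le m}\frac{s_j}{D}(e^{\mathrm it_j}-1)$. Then
\begin{equation}\label{eq:fourier}
\sum_kP_ke^{\mathrm ik\cdot t}=\psi^D,\qquad\sum_k\partial_jP_k\,e^{\mathrm ik\cdot t}=(e^{\mathrm it_j}-1)\,\psi^{D-1}.
\end{equation}
Put $\tau_j=\sqrt{s_j}\,t_j$ for $j\le m$, put $t_n=0$, and let
\[
y=1-|\psi|^2=2\sum_{i<j\le n}x_ix_j\big(1-\cos(t_i-t_j)\big)\in[0,1].
\]
Note that $D\sum_{i<j\le n}x_ix_j(t_i-t_j)^2=\tau^TR\tau$. We claim that
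\begin{equation}\label{eq:y}
c|\tau|^2\le Dy\le|\tau|^2,\qquad|Dy-\tau^TR\tau|\le C\sum_{j\le m}s_jt_j^4\le C|\tau|^4/s_*.
\end{equation}
The lower bound follows by keeping only the terms with $j=n$, since $x_n>1/n$. The other bounds follow from Taylor's formula for the cosine.

In particular $|\psi|^{D-1}\le e^{-c|\tau|^2}$. For $a=0,1,2$ we have $\int_{-\pi}^\pi|t|^ae^{-cst^2}dt\le C(1+s)^{-(a+1)/2}$. Fourier inversion in \eqref{eq:fourier} now gives the bounds on $P_k$ and $\partial_iP_k$ in \eqref{eq:wb}, and $V\le\max_k P_k$ because $\sum_k P_k=1$. The bound on $A_{ii}$ follows in the same way from Parseval's identity
\[
A_{ij}=(2\pi)^{-m}\int_{[-\pi,\pi]^m}\mathrm{Re}\big[(e^{\mathrm it_i}-1)(e^{-\mathrm it_j}-1)\big](1-y)^{D-1}\,dt.
\]

Now let $s_*\ge1$. The real part above equals $t_it_j(1+O(|\tau|^2/s_*))$. We also have $0\le e^{-(D-1)y}-(1-y)^{D-1}\le CDy^2e^{-Dy}$. Together with \eqref{eq:y} and $D\ge s_*$, this gives
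\[
\big|(1-y)^{D-1}-e^{-\tau^TR\tau}\big|\le Cs_*^{-1}\big(|\tau|^2+|\tau|^4\big)e^{-c|\tau|^2}.
\]
Change variables to $\tau$. Extending the resulting Gaussian integral to $\R^m$ costs $O(e^{-cs_*})$, so
\[
\sqrt{s_1\cdots s_m}\,\sqrt{s_is_j}\,A_{ij}=(2\pi)^{-m}\int_{\R^m}\tau_i\tau_j\,e^{-\tau^TR\tau}d\tau+O(1/s_*)=\frac{(4\pi)^{-m/2}(R^{-1})_{ij}}{2\sqrt{x_n}}+O(1/s_*).
\]
Multiplying by $\sqrt{x_n}$ gives \eqref{eq:wa}.\qed

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}
Since $\varphi$ is bounded, it suffices to estimate $\E[|J|\one_{|B|>\varepsilon}]$. For $m\ge2$, the Cauchy--Schwarz and Chebyshev inequalities, with \eqref{eq:wb} and \eqref{eq:Fb}, give
\[
\E\big[|J|\one_{|B|>\varepsilon}\big]\le(\E J^2)^{1/2}\,(mV/\varepsilon^2)^{1/2}\le C_\varepsilon H^{-(m+3)/4}.
\]
This is integrable.

For $m=1$ that bound just fails. We truncate at the level used in the study of Borel summability of i.i.d.\ sequences \cite{Cho73}. Here $H=1+s$. From $\partial P_k=P'_{k-1}-P'_k=P_k\,(k-s)/(sx_2)$ and $x_2>1/2$, we get $\sum_k|\partial P_k|\le\min(2,\sqrt{2/s})$. Let $X=\sqrt H\,J$. By this estimate and \eqref{eq:wb}, each $Y\in\{B,X\}$ has the form
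\[
Y=\sum_kv_k\xi_k,\qquad\sum_k|v_k|\le C,\qquad\max_k|v_k|\le CH^{-1/2}.
\]
Write $\xi_k=\xi_k^\flat+\xi_k^\sharp$, where $\xi_k^\flat$ is $\xi_k\one_{\xi_k^2\le H}$ minus its mean, and split $Y=Y^\flat+Y^\sharp$ accordingly. Then
\[
\E|Y^\sharp|\le C\,\E\big[|\xi|\one_{\xi^2>H}\big],\qquad\E(Y^\flat)^4\le CH^{-1}+CH^{-3/2}\,\E\big[\xi^4\one_{\xi^2\le H}\big].
\]
Pointwise, we have
\[
|X|\one_{|B|>\varepsilon}\le|X^\sharp|+(X^\flat)^4+\one_{|B|>\varepsilon}\le|X^\sharp|+(X^\flat)^4+\frac2\varepsilon|B^\sharp|+\frac{16}{\varepsilon^4}(B^\flat)^4.
\]
Therefore
\[
\E\big[|J|\one_{|B|>\varepsilon}\big]\le C_\varepsilon\Big(H^{-3/2}+H^{-2}\,\E\big[\xi^4\one_{\xi^2\le H}\big]+H^{-1/2}\,\E\big[|\xi|\one_{\xi^2>H}\big]\Big).
\]
By Fubini's theorem, the integrals of the three terms over $H\ge1$ are at most $2$, $\E\xi^2$ and $2\,\E\xi^2$.\qed

\begin{thebibliography}{DTH19b}
\bibitem[AW09]{AW09} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
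\bibitem[BGT87]{BGT87} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem[CDP22]{CDP22} V. H. Can, M. H. Duong and V. H. Pham. On the expected number of real roots of random polynomials arising from evolutionary game theory. \emph{Commun. Math. Sci.} 20 (2022), 1613--1636.
\bibitem[Cho73]{Cho73} Y. S. Chow. Delayed sums and Borel summability of independent, identically distributed random variables. \emph{Bull. Inst. Math. Acad. Sinica} 1 (1973), 207--220.
\bibitem[DH16a]{DH16a} M. H. Duong and T. A. Han. On the expected number of equilibria in a multi-player multi-strategy evolutionary game. \emph{Dyn. Games Appl.} 6 (2016), 324--346.
\bibitem[DH16b]{DH16b} M. H. Duong and T. A. Han. Analysis of the expected density of internal equilibria in random evolutionary multi-player multi-strategy games. \emph{J. Math. Biol.} 73 (2016), 1727--1760.
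\bibitem[DH23]{DH23} M. H. Duong and T. A. Han. Random evolutionary games and random polynomials. arXiv:2304.13831.
\bibitem[DTH19a]{DTH19a} M. H. Duong, H. M. Tran and T. A. Han. On the expected number of internal equilibria in random evolutionary games with correlated payoff matrix. \emph{Dyn. Games Appl.} 9 (2019), 458--485. arXiv:1708.01672.
\bibitem[DTH19b]{DTH19b} M. H. Duong, H. M. Tran and T. A. Han. On the distribution of the number of internal equilibria in random evolutionary games. \emph{J. Math. Biol.} 78 (2019), 331--371.
\bibitem[EK95]{EK95} A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} 32 (1995), 1--37.
\bibitem[Fed69]{Fed69} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem[GI14]{GI14} I. Gavrea and M. Ivan. On a conjecture concerning the sum of the squared Bernstein polynomials. \emph{Appl. Math. Comput.} 241 (2014), 70--74.
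\bibitem[GT10]{GT10} C. S. Gokhale and A. Traulsen. Evolutionary games in the multiverse. \emph{Proc. Natl. Acad. Sci. USA} 107 (2010), 5500--5504.
\bibitem[Hog74]{Hog74} S. G. Hoggar. Chromatic polynomials and logarithmic concavity. \emph{J. Combin. Theory Ser. B} 16 (1974), 248--254.
\bibitem[HTG12]{HTG12} T. A. Han, A. Traulsen and C. S. Gokhale. On equilibrium properties of evolutionary multi-player games with random payoff matrices. \emph{Theor. Popul. Biol.} 81 (2012), 264--272.
\bibitem[Mat12]{Mat12} J. Matayoshi. The real zeros of a random algebraic polynomial with dependent coefficients. \emph{Rocky Mountain J. Math.} 42 (2012), 1015--1034.
\bibitem[Oui21]{Oui21} F. Ouimet. Asymptotic properties of Bernstein estimators on the simplex. \emph{J. Multivariate Anal.} 185 (2021), 104784.
\bibitem[SP73]{SP73} J. Maynard Smith and G. R. Price. The logic of animal conflict. \emph{Nature} 246 (1973), 15--18.
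\end{thebibliography}

\end{document}
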